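# On the Computational Complexity of Bounded String Theories with Character-Wise Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

String solvers often *byte-blast*: they introduce a variable for every position of every buffer. When buffer sizes are written in binary, this encoding is exponential. We determine for which libraries it can be avoided.

We consider bounded strings with concatenation, extraction, containment at a position, unnegated containment and linear length arithmetic, extended by any fixed finite library of relations applied position by position. Over every finite alphabet with at least two letters, satisfiability is NP-complete, or $\Sigma_2^p$-complete, or PSPACE-hard and in EXPTIME, or NEXPTIME-complete. Algebraic conditions on the library determine the case. In particular, unless NP = coNP, a polynomial-time translation to SAT exists exactly when the library is preserved by a Pixley operation.

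## 1 Introduction

Programs that handle untrusted input copy, slice, join and search buffers. They also call routines that act on one position at a time, such as case conversion, character filters, wildcard comparison and XOR masking. A solver for the path constraints of such programs has to combine both kinds of operation.

Jha, Seshia and Limaye [11] studied the first kind. With all lengths bounded by a constant, they found small fragments to be NP-complete, and concluded that byte-blasting is in principle as effective as any other method. A buffer size, however, takes only logarithmically many digits to write. Once sizes are part of the input, byte-blasting costs an exponential, and whether a solver can do better depends on the library.

The main contribution of this paper is a classification of all finite character-wise libraries into four cases (Theorem 1). It applies to bounded strings with numbers in binary and with containment used only positively. The table shows some consequences over the alphabet of bytes.

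| Library | Satisfiability |
|---|---|
| `tolower`, `toupper`, ROT13 and all character classes | NP-complete |
| Comparison with wildcards on both sides | $\Sigma_2^p$-complete |
| Comparison with wildcards on one side | PSPACE-complete |
| XOR | PSPACE-complete |
| AND | EXPTIME-complete |
| AND and XOR | NEXPTIME-complete |

## 2 Related Work

Two extreme libraries were understood before. Plandowski and Rytter [17] solve word equations with given binary lengths in polynomial time, which covers the empty library. Kovásznai, Fröhlich and Biere [12] show that bit-vector logic with binary widths is NEXPTIME-complete, already with equality, the bitwise operations and shifts by constants. They also analyze fragments with restricted shifts. *We keep concatenation and extraction unrestricted and classify every finite library, over every finite alphabet.*

Marathe et al. [15] prove hardness results for periodically specified Boolean satisfiability, and Chen [4] finds tractable classes of infinite periodic constraints. For explicitly listed constraints, the dichotomy is due to Bulatov [3] and Zhuk [19], and Larose and Tesson [13] give finer hardness criteria. We use the Bulatov–Zhuk theorem for the EXPTIME bound. The two lower boundaries in our classification need different arguments.

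Fearnley and Jurdziński [7] prove that reachability in bounded one-counter automata is PSPACE-complete. This gives hardness for a library containing a nontrivial partial order, which is a special case of Theorem 6. Our lower bounds adapt Lohrey's encoding of subset sums in compressed strings [14] and use Savitch's recursion [18].

Our upper bounds call the orbit-counting algorithm of Agol, Hass and Thurston [1]. The shrinking argument in Lemma 5 follows a pattern of Barto and Kozik [2]. Lemma 3(c) is a form of the tolerance intersection property, whose connection with modularity is known [5].

Negated containment is studied by Havlena et al. [10]. We exclude it, and Section 4.7 shows that including it would change the classification.

## 3 Theory Definition

Fix a finite alphabet $\Sigma$ with at least two letters. A *library* $\Gamma$ is a finite set of relations on $\Sigma$, with functions represented by their graphs. Neither $\Sigma$ nor $\Gamma$ is part of the input.

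```
str     ::=  c  |  s  |  str[i:j]  |  str @ str
atom    ::=  str = str  |  str ⊒_i str  |  R(str, ..., str)  |  i ≤ j
formula ::=  atom  |  ¬atom  |  str ⊒ str
             |  formula ∧ formula  |  formula ∨ formula
```

**Figure 1: Syntax.** Here $c$ is a string constant, $s$ is a string variable and $R\in\Gamma$. The terms $i,j$ are linear in integer variables and lengths $|s|$.

The input includes a bound $L$. String variables have length at most $L$, and integer variables range over $[0,L]$. All numbers are written in binary.

**String Predicates:**

1. Containment: $s_1\sqsupseteq_i s_2$ holds if $s_2$ occurs in $s_1$ at position $i$, and $s_1\sqsupseteq s_2$ holds if it occurs anywhere.
2. Library predicates: $R(s_1,\dots,s_r)$ holds if the strings have equal length and, at every position, their letters form a tuple of $R$.

**String Functions:**

1. Extraction: $s[i:j]$ is the substring from position $i$ to position $j$. It is empty if the range is invalid.
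2. Concatenation: $s_1@s_2$ is $s_1$ followed by $s_2$.

We write $\mathrm{Str}(\Gamma)$ for the satisfiability problem. Its *fixed-layout* fragment $\mathrm{Fix}(\Gamma)$ allows only conjunctions of equations and library atoms, with constant indices and a prescribed length for each variable. The ordinary constraint satisfaction problem over $\Gamma$, equality and the singletons is $\mathrm{CSP}(\Gamma)$.

**Library Properties:** A *polymorphism* is an operation $f$ on $\Sigma$ that satisfies $f(a,\dots,a)=a$ and preserves every relation of $\Gamma$ when applied coordinatewise. Equip $\Sigma$ with all polymorphisms. An *algebra* is a homomorphic image of a subalgebra of a finite power of $\Sigma$.

A relation between algebras is *invariant* if it is a subalgebra, possibly empty, of their product. Singletons and congruence classes are invariant, as are conjunctions and projections of invariant relations. Let $F$ be the algebra of binary polymorphisms. It is generated by the two projections $x$ and $y$.

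1. $\Gamma$ is *Pixley* if some polymorphism satisfies $p(x,y,y)=p(x,y,x)=p(y,y,x)=x$.
2. $\Gamma$ is *distributive* if every algebra has a distributive congruence lattice. It is classical that a majority polymorphism suffices.
3. A *switch* is a polymorphism $t$ of arity four such that $t(x,y,z,z)$ does not depend on $z$. Its *switch pair* is $(t(x,y,x,x),\,t(x,y,x,y))\in F^2$. We say that $\Gamma$ has a *switch chain* if an undirected path of switch pairs connects $x$ to $y$.
4. $\Gamma$ is *Taylor* if there is no two-element algebra whose operations are all projections.

A library is Pixley exactly when it is distributive and has a *Maltsev* polymorphism, one satisfying $p(x,x,y)=p(y,x,x)=y$ [16]. In that case congruences permute, a majority polymorphism exists, and the switch $p(x,z,w)$ gives a switch chain. Every distributive library is Taylor.

## 4 Complexity Results

We state the classification first.

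**Theorem 1.** *Let $\Gamma$ be a finite library over a finite alphabet with at least two letters.*

1. *If $\Gamma$ is Pixley, then $\mathrm{Fix}(\Gamma)$ is in P and $\mathrm{Str}(\Gamma)$ is NP-complete.*
2. *If $\Gamma$ is distributive and has a switch chain, but is not Pixley, then $\mathrm{Fix}(\Gamma)$ is coNP-complete and $\mathrm{Str}(\Gamma)$ is $\Sigma_2^p$-complete.*
3. *For every other Taylor library, both problems are PSPACE-hard and in EXPTIME. They are PSPACE-complete whenever $\mathrm{CSP}(\Gamma)$ is in polylogarithmic space.*
4. *If $\Gamma$ is not Taylor, both problems are NEXPTIME-complete.*

Thus $\mathrm{Str}(\Gamma)$ has a polynomial-time translation to SAT in case 1. Such a translation would imply NP = coNP in cases 2 and 3, and is impossible in case 4.

Theorems 2–4 prove the upper bounds. NP-hardness follows from the Boolean connectives. Theorems 5–8 and Corollary 1 prove the other lower bounds.

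**Theorem 2.** *$\mathrm{Str}(\Gamma)$ reduces to $\mathrm{Fix}(\Gamma)$ in nondeterministic polynomial time. Both are in NEXPTIME. They are in EXPTIME if $\Gamma$ is Taylor, and in PSPACE if $\mathrm{CSP}(\Gamma)$ is in polylogarithmic space.*

*Proof.* Guess the lengths, the integer values, and a set of literals that makes the formula true. Check the arithmetic. Guess a position for each containment. A negated string atom holds either because of the lengths and indices, or because of the letters at one offending position; guess that position and those letters. What remains is a fixed-layout instance.

Give each subterm its own buffer. The instance becomes a polynomial number of constraints
$$(s_1[i_1+k],\dots,s_r[i_r+k])\in R\qquad(0\le k<\ell),\tag{1}$$
where $R$ is in $\Gamma$, is equality, or is a singleton. Byte-blasting gives an exponential instance of $\mathrm{CSP}(\Gamma)$, each symbol of which is computable in polynomial space. The bounds follow, since $\mathrm{CSP}(\Gamma)$ is in P for Taylor libraries [3, 19]. □

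### 4.1 Distributivity + Switch Chain

**Theorem 3.** *If $\Gamma$ is distributive and has a switch chain, then $\mathrm{Fix}(\Gamma)$ is in coNP.*

We assume both properties throughout this subsection. We order the byte-blasted constraints so that the values feasible at each one form a table with few changes. We then show that each change has a short certificate.

**Steps.** Call the buffer positions *cells*. For each constraint (1), add a buffer of length $\ell$ over the algebra $\Sigma^r$. Require its cells to lie in $R$, and their coordinates to equal the corresponding cells of $s_1,\dots,s_r$. Each single requirement is now a *step*
$$a(u)=b(v)\in C,$$
where $u,v$ are cells, possibly equal, $a,b$ are homomorphisms onto a common algebra, and $C$ is a subalgebra.

The steps form polynomially many *blocks*. The successor $e^+$ of a step $e$ in its block has the same $a,b,C$ and uses the cells $u+1,v+1$.

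Order all steps by decreasing distance from the end of their block, breaking ties by block number. Let $S_m$ be the algebra of assignments to all cells that satisfy the first $m$ steps. If $e$ is the $m$-th step, let $D(e)$ be the set of values that $a(u)$ takes on $S_m$. The instance is satisfiable exactly when no $D(e)$ is empty.

**Lemma 1.** *$D(e^+)\subseteq D(e)$.*

*Proof.* If $e^+$ exists and $d\le e$, then $d^+$ exists and $d^+\le e^+$. Take a solution of the steps up to $e^+$ and shift every buffer one cell to the left, filling its last cell arbitrarily. The result solves the steps up to $e$, and its value at $e$ is the old value at $e^+$. □

A *table* assigns to each step a set $E(e)$ with $D(e)\subseteq E(e)\subseteq C$ and $E(e^+)\subseteq E(e)$. It is stored as one threshold for each block and value. It is *exact* at $e$ if $E(e)=D(e)$.

**Views.** Fix a finite family $\mathcal A$ of algebras that contains the cell domains and a copy of every quotient of a nonempty subalgebra of them. It depends only on $\Sigma$ and $\Gamma$. Let $q$ be the largest size of a member.

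A *partial map* is a homomorphism from a subalgebra of one member of $\mathcal A$ into a member of $\mathcal A$, its *target*. A *view* is a cell together with a partial map from that cell's algebra. Under an assignment, a view either has a value or is undefined. We write $\varphi f$ for composition, and $f|D$ for $f$ followed by the identity map of the subalgebra $D$. We regard the two sides $a,b$ of a step as views.

A table defines a graph on views. Step $e$ contributes an edge between $\varphi a$ and $\psi b$ whenever the partial maps $\varphi,\psi$ have the same target and agree on $E(e)$, including where they are undefined. Let $\approx_m$ be connectivity using the first $m$ steps. Then $f\approx_m g$ implies $\varphi f\approx_m\varphi g$.

An assignment to a set $U$ of cells *respects* $\approx_m$ if any two related views at cells of $U$ are equal or both undefined. Every member of $S_m$ respects $\approx_m$.

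The relation $\approx_m$ is decidable in polynomial time. To see this, place the views on a line, with one segment for each buffer and partial map. For a fixed block and fixed $\varphi,\psi$, the edges pair two intervals by a translation. By [1, Theorem 12], the components of $k$ such pairings on $[1,N]$ can be counted in time polynomial in $k\log N$. Two points are connected exactly when joining them leaves the count unchanged.

**Lemma 2.** *There is a constant $K$, depending only on $\Sigma$ and $\Gamma$, with the following property. Suppose the table is exact on the first $m$ steps and $S_m\ne\emptyset$. Let $\pi$ be an assignment to at most two cells that has no extension in $S_m$. Then those cells lie in a set $U$ of at most $K$ cells on which no extension of $\pi$ respects $\approx_m$.*

*Proof of Theorem 3 from Lemma 2.* Start with $E(e)=C$ at every step. Let $e$ be step $m+1$. Call a value $t$ *refuted at $e$* if every assignment $\pi$ to $u,v$ with $a(u)=b(v)=t$ has a set $U$ as in Lemma 2. Given these sets, this can be checked in polynomial time.

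For any table, a refuted value lies outside $D(e)$. By Lemma 1, it may be deleted at $e$ and at all later steps of the block. A certificate of unsatisfiability is a sequence of such deletions that ends with an empty $E(e)$.

Suppose no entry is empty, and let $e$ be the first inexact step. By Lemma 2, every value in $E(e)\setminus D(e)$ is refuted. Deleting it puts its threshold in that block in its final position. Thus, after at most $q$ deletions per block, some entry is empty or the table is exact. Every unsatisfiable instance therefore has a polynomial certificate. □

It remains to prove Lemma 2.

**Linking.** Let $(f,g)$ be a switch pair and $R$ an invariant binary relation. Applying the switch gives
$$(a,a'),(b,b'),(c,a'),(c,b')\in R\ \Longrightarrow\ (f(a,b),g(a',b'))\in R.\tag{2}$$
Below, paths in a binary relation ignore directions.

**Lemma 3.** *The following hold for reflexive invariant binary relations on an algebra $A$. They need only the switch chain.*

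*(a) Every pair in $P$ is connected by $P\cap P^{-1}$. In particular, a transitive $P$ is symmetric.*

*(b) If two elements of a subalgebra $B$ are connected by $P$, they are connected by $P\cap B^2$.*

*(c) If two elements are connected by each of $P_1,\dots,P_r$, they are connected by $\bigcap_iP_i$.*

*Proof.* (a) Let $(a,b)\in P$. Use (2) with $a'=a$ and $b'=b$, once for $P$ with $c=a$ and once for $P^{-1}$ with $c=b$. The switch chain, evaluated at $(a,b)$, is the required path.

(b) By (a), we may take $P$ symmetric. If $a,b\in B$ and $(a,b)\in P\circ P$, then (2) gives a $P$-path from $a$ to $b$ inside $B$. Apply this successively to the powers $P^{2^k},\dots,P^2,P$, starting with a large enough $k$.

(c) Apply (b) to the product of the $P_i$ on $A^r$, with the diagonal as $B$. □

Homomorphisms $f,g$ on an algebra $S$ *link* two elements if these are related by $\ker f\vee\ker g$. By distributivity,
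$$\theta\wedge(\ker f\vee\ker g)=(\theta\wedge\ker f)\vee(\theta\wedge\ker g).\tag{3}$$
So two linked elements in one class of a congruence $\theta$ are also linked within that class. We identify a variable with the projection onto it.

**Lemma 4.** *Let $\sigma,\sigma'$ solve a finite system of invariant constraints, whose variables are split into $V$ and $V'$. Suppose that, in every constraint relation, any $u\in V$ and $v\in V'$ from its scope link the restrictions of $\sigma,\sigma'$. Then any $u\in V$ and $v\in V'$ link $\sigma,\sigma'$ in the solution set.*

*Proof.* For $f,g\in F$, let $[f,g]$ be the assignment equal to $f(\sigma,\sigma')$ on $V$ and to $g(\sigma,\sigma')$ on $V'$. For a constraint $R$, let $P_R$ consist of the pairs $(f,g)$ such that $[f,g]$ satisfies $R$. It is reflexive and invariant. We claim that it connects $x$ to $y$.

This is clear if the scope lies on one side. Otherwise, regard $R$ as a binary relation between its $V$-part and its $V'$-part. Distributivity gives
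$$\Big(\bigwedge_u\ker u\Big)\vee\Big(\bigwedge_v\ker v\Big)=\bigwedge_{u,v}(\ker u\vee\ker v),$$
so the two parts link $\sigma,\sigma'$.

On the $V'$-projection of $R$, the relation "have a common $R$-neighbour" therefore connects $\sigma$ to $\sigma'$. By Lemma 3(b), it does so through elements of the form $h(\sigma,\sigma')$ with $h\in F$. For consecutive $h,h'$ on this path, (2) gives $(f(h,h'),g(h,h'))\in P_R$ for every switch pair $(f,g)$. Hence $P_R$ connects $h$ to $h'$, which proves the claim.

By Lemma 3(c), $x$ and $y$ are connected by pairs $(f,g)$ for which $[f,g]$ solves the whole system. Such a solution agrees with $f(\sigma,\sigma')$ at $u$ and with $g(\sigma,\sigma')$ at $v$. □

Call a constraint *linked* if it is invariant, its scope has no repeated variable, and any two distinct coordinates link any two of its tuples. Invariant unary constraints are linked.

**Lemma 5.** *For every $r$ there is a constant $c$ such that a finite system of linked constraints of arity at most $r$, with domains in $\mathcal A$, is satisfiable whenever every set of at most $c$ of its constraints is.*

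*Proof.* We first prove the following claim. Suppose a system of linked constraints projects, on two distinct variables with the same domain, to a relation $P=P\circ P$. Then $P$ is the product of its two projections.

Put $B=\{a:(a,a)\in P\}$. By Lemma 3(a), $P\cap B^2$ is an equivalence relation. It is defined by adding two unary constraints to the system, so by Lemma 4 it has at most one class. By finiteness and $P=P\circ P$, each $(a,b)\in P$ has some $d\in B$ with $(a,d),(d,b)\in P$. The claim follows by transitivity.

A *tree* is a finite system of copies of the given constraints, on copies of their variables, whose incidence graph is a tree. We show next that all trees are satisfiable. Take an unsatisfiable tree with the fewest constraints. Each variable occurs in at most $q$ constraints, because one branch suffices to exclude each of its values.

Consider a path through variables $v_0,\dots,v_n$. For $0<i<j<n$, let $P_{ij}$ be the relation between $v_i$ and $v_j$ defined by the part of the tree between them. This part includes the side branches at $v_j$ but not those at $v_i$, so $P_{ij}\circ P_{jk}=P_{ik}$. If $n$ exceeds a constant, Ramsey's theorem gives $i<j<k$ with equal domains and $P_{ij}=P_{jk}=P_{ik}$. By the claim, $P_{ij}$ is a product.

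By minimality, the tree is satisfiable without its part beyond $v_j$, and also without its part before $v_i$. Since $P_{ij}$ is a product, these two solutions can be combined, a contradiction. So the tree has at most a constant number $c$ of constraints. A solution of their originals then solves the tree, again a contradiction.

For each original variable $v$, let $B_v$ consist of the values that are feasible for every copy of $v$ in every tree. Gluing trees shows that the $B_v$ are nonempty subalgebras, and that each constraint, restricted to them, projects onto each $B_v$ in its scope. Pass to a minimal family of nonempty subalgebras with this property. If all are singletons, they form a solution.

Otherwise, consider the pairs $(v,B)$ in which $B$ is a nonempty proper subalgebra of $B_v$. Draw an arrow $(v,B)\to(v',B')$ between two such pairs if a binary projection of a restricted constraint maps $B$ onto $B'$. If $(v,B)$ had no outgoing arrow, we could replace $B_v$ by $B$. Hence the arrows contain a cycle.

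Composing along the cycle gives a relation on some $B_v$ that has full projections and maps a proper nonempty subset onto itself. It has a power $P$ with $P=P\circ P$. This power is defined by a path of copies of constraints, together with unary constraints. By the claim $P=B_v^2$, a contradiction. □

**Facts.** From now on, assume the hypotheses of Lemma 2 on the table and on $S_m$. Write $\approx$ for $\approx_m$. We construct a list of *facts* and a set of *active* views in phases $0,\dots,m$. They are used only in the analysis.

In phase 0, all total surjective views become active. In phase $j\ge1$, repeat the following while it yields anything new.

1. Take active views $f,g$, possibly equal, with $f\approx_j g\approx_j f|D$, where $D=f(S_j)$.
2. Append the facts $f=f\in D$, $\ g=g\in D$ and $f=g\in D$, in this order.
3. Each fact of the form $h=h\in D$ activates $\varphi h$ for every surjective partial map $\varphi$ with domain $D$.

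By induction, the facts of phases up to $j$ hold on $S_j$, and the views active by then are surjective and defined on $S_j$. Active views are closed under isomorphisms of their targets. We need three further properties.

**(F1)** *Distinct active views $f\approx g$ are equated by a fact.* Take the first phase $j$ by whose end both are active and $f\approx_jg$. Then $j\ge1$. If one of them, say $f$, became active in this phase, then $f(S_j)$ is its whole target and item 1 applies. Otherwise, the path from $f$ to $g$ uses the $j$-th step $e$, so $f\approx_j\varphi a$ for some $\varphi$. Then $\varphi$ is defined on $D(e)$ and $f(S_j)=\varphi(D(e))$. The edges of $e$ give $f\approx_jf|f(S_j)$, and item 1 applies again.

**(F2)** *Each of the first $m$ steps $e$ yields the fact $a=b\in D(e)$.* This follows from the edges of $e$.

For a set $U$ of cells, let $H_U$ be the algebra of assignments to $U$ that satisfy all facts mentioning only cells of $U$. By (F2), $H_U=S_m$ when $U$ contains every cell.

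**(F3)** *An assignment to $U$ that respects $\approx$ lies in $H_U$.* Go through these facts in order. Earlier facts ensure that $f$ is defined, and then $f\approx g\approx f|D$ gives the next fact.

The next lemma is the central one. It says that any information shared by two active views is already recorded by connectivity.

**Lemma 6.** *Let $w,w'$ be active views at cells of $U$ that do not link $\sigma,\sigma'$ in $H_U$. Then there are an active view $z$ at a cell of $U$ and surjective partial maps $\varphi,\varphi'$ such that*
$$z(\sigma)\ne z(\sigma'),\qquad z\approx\varphi w\approx\varphi'w',\qquad z=\varphi w=\varphi'w'\ \text{ on }H_U.$$

*Proof.* Add the facts on $U$ one at a time. Let $S$ be the current solution set. Let $N$ consist of the total surjective views at cells of $U$ and the views activated by the facts added so far. Both sides of the next fact always belong to $N$.

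For views in $N$, write $z\preceq w$ if some surjective partial map $\varphi$ satisfies $z\approx\varphi w$ and $z=\varphi w$ on $S$. This is a preorder, and its comparisons remain true as $S$ shrinks. We maintain the following invariant.

$(*)$ If $w,w'\in N$ do not link two elements of $S$, then some $z\in N$ with $z\preceq w$ and $z\preceq w'$ separates them.

Initially $S$ is a full product. Views at different cells link all elements. For views at the same cell, take the quotient by the join of their kernels.

Now add a fact $f=g\in D$ from phase $j$, obtaining $S'$ and $N'$. Members of $S_j$ satisfy all facts added so far, so $f(S')=D$.

Suppose $w,w'\in N'$ do not link $\sigma,\sigma'$ in $S'$. Choose a congruence $\mu$ of $S'$ that is maximal among those containing $\ker w\vee\ker w'$ and omitting $(\sigma,\sigma')$. It is meet-irreducible. By distributivity, the meet of all congruences not below $\mu$ is not below $\mu$. Choose a pair $(\tau,\tau')$ in that meet and outside $\mu$.

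Call a view in $N'$ *informative* if it separates $\tau,\tau'$. Equivalently, its kernel on $S'$ is below $\mu$. Thus $w,w'$ are informative, every informative view separates $\sigma,\sigma'$, and two informative views never link $\tau,\tau'$ in $S'$. It suffices to find an informative lower bound of $w,w'$.

Call an informative view in $N$ *minimal* if it is minimal among such views in the preorder for $S$. Every informative view in $N$ has a minimal one below it. Moreover, $(*)$ implies:

$(**)$ If $h$ is minimal, $h'\in N$, and $h,h'$ do not link $\tau,\tau'$ in $S$, then $h\preceq h'$.

*Case 1: $f$ is not informative.* Then neither $g$ nor any newly activated view is informative, so $w,w'\in N$. Take a minimal $h\preceq w$. The projection of $S'$ on $(h,w',f,g)$ is defined by two constraints: the corresponding projection of $S$, and $f=g\in D$.

Both $h,f$ and $h,g$ link $\tau,\tau'$ in $S$, since $f$ and $g$ do not separate them. Suppose $h,w'$ did too. Lemma 4 with $V=\{h\}$ would show that $h,w'$ link them in the projection of $S'$, and hence in $S'$. This is impossible. By $(**)$, $h\preceq w'$, as required.

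*Case 2: $f$ is informative.* Since $f(S')=D$, there is a surjective partial map $\chi$ with domain $D$ such that $z=\chi f$ has kernel $\mu$ on $S'$. This view belongs to $N'$. We show that it is below every informative view.

It is enough to treat an informative $h$ that is newly activated or minimal. If $h$ is newly activated, then $h\preceq f$ on $S'$. If $h$ is minimal, apply Lemma 4 as above to $(h,f,g)$. Since $h,f$ do not link $\tau,\tau'$ in $S'$, one of the pairs $h,f$ and $h,g$ does not link them in $S$. By $(**)$ and the new fact, again $h\preceq f$ on $S'$.

So $h\approx\varphi f$ and $h=\varphi f$ on $S'$, for some $\varphi$ defined on all of $D$. Because $h$ is informative, $\chi=\chi'\varphi$ on $D$ for a surjective partial map $\chi'$. Using $f\approx f|D$, we get
$$\chi'h\approx\chi'\varphi f\approx\chi'\varphi(f|D)=z.$$
Also $\chi'h=z$ on $S'$. Hence $z\preceq h$. □

*Proof of Lemma 2.* All sets $U$ below contain the cells of $\pi$. By (F3), it suffices to prove the following for a large enough constant $K$: if $\pi$ extends to $H_U$ whenever $|U|\le K$, then it extends to $S_m$.

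Partition the active views into classes under $\approx$. The *size* of a class is the size of its target. Isomorphisms between targets carry classes to classes. From each family of classes related in this way, choose one and call it *principal*. We assign values to the principal classes in order of size.

For a partial such assignment $\alpha$, let $H_U^\alpha$ consist of the extensions of $\pi$ in $H_U$ in which every view at a cell of $U$ from an assigned class has its assigned value. This set is empty or a congruence class of $H_U$. Call $\alpha$ *$d$-good* if $H_U^\alpha\ne\emptyset$ whenever $|U|\le d$. The empty assignment is $K$-good.

Suppose $\alpha$ assigns the principal classes of size less than $s$. For $|U|\le d$, let $R_U$ be the projection of $H_U^\alpha$ on the principal classes of size $s$ that have a view at a cell of $U$. It is well defined by (F1), and its arity is bounded in terms of $d$.

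The constraint $R_U$ is linked. Indeed, let $w,w'$ represent two different classes in its scope, and let $\sigma,\sigma'\in H_U^\alpha$. If $w,w'$ do not link them in $H_U$, take $z$ from Lemma 6. Its size is at most $s$.

- If its size is $s$, then $\varphi,\varphi'$ are isomorphisms, contrary to the choice of principal classes.
- If its size is smaller, an isomorphic copy of $z$ lies in an assigned class. Then $z(\sigma)=z(\sigma')$, a contradiction.

Hence $w,w'$ link $\sigma,\sigma'$ in $H_U$, and by (3) also in $H_U^\alpha$.

Let $c$ be the constant of Lemma 5 for the arity bound. If $\alpha$ is $cd$-good, any $c$ of the constraints $R_U$ have a common solution, obtained from the union of their sets $U$. By Lemma 5, all of them have a common solution. This extends $\alpha$ to a $d$-good assignment that includes size $s$.

There are at most $q$ sizes. So, for a suitable constant $K$, we reach a 4-good assignment $\alpha$ of all principal classes. It determines a value for each cell, through an isomorphic copy of the cell's identity view. Taking $U$ to be the cells of $\pi$ and of one step shows, by (F2), that these values extend $\pi$ and satisfy that step. They therefore form a member of $S_m$. □

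### 4.2 Pixley Libraries

**Theorem 4.** *If $\Gamma$ is Pixley, then $\mathrm{Fix}(\Gamma)$ is in P.*

*Proof.* We use two classical properties: congruences permute, and a majority operation gives any finite family of pairwise intersecting subalgebras a common element.

We first strengthen Lemma 2. If the table is exact on the first $m$ steps and $S_m\ne\emptyset$, then every assignment $\rho$ to a set $U$ that respects $\approx_m$ extends to $S_m$.

This is clear for $m=0$. For $m>0$, induction extends $\rho$ to some $\sigma\in S_{m-1}$. Let $e$ be step $m$, with sides $a,b$, and put $D=D(e)$. Consider all relations $z\approx_{m-1}\varphi c$ in which $c\in\{a,b\}$ and $z$ is a view at a cell of $U$ defined on $S_{m-1}$. Each such $\varphi$ is defined on $D$. We seek $t\in D$ satisfying all the conditions
$$\varphi(t)=z(\rho).\tag{4}$$

Each condition is satisfiable, because $z\approx_mz|\varphi(D)$. It therefore describes a congruence class of $D$. Given two conditions, write the quotient map of $D$ by the join of the two congruences as $\chi\varphi=\chi'\varphi'$ on $D$. The edges of $e$ give $\chi z\approx_m\chi'z'$. Hence the two classes lie in one class of the join, and by permutability they intersect. The majority operation now gives $t$.

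Choose $\sigma'\in S_m$ with $a(\sigma')=b(\sigma')=t$. Apply Lemma 6 to $S_{m-1}$. By (4), for each $u\in U$ and $c\in\{a,b\}$, the identity view at $u$ and the view $c$ link $\sigma,\sigma'$. By permutability, some member of $S_{m-1}$ has $u=\rho(u)$ and $c=t$. Thus the conditions $u=\rho(u)$ for $u\in U$, $a=t$ and $b=t$ are pairwise satisfiable in $S_{m-1}$. They are therefore jointly satisfiable, which completes the induction.

Consequently, the refutations in Theorem 3 need only $U=\{u,v\}$, and no guessing is required. With this choice, a value refuted at $e$ is also refuted at $e^+$. Indeed, every edge from a step before $e$ shifts to an edge from a step before $e^+$, since the table decreases along blocks.

Binary search, for each block and value, now finds the first step that has a refuted value still in the table. While no entry is empty, this is the first inexact step. Delete the value and repeat. After at most $q$ rounds per block, either an entry is empty and the instance is unsatisfiable, or the table is exact with no empty entry and the instance is satisfiable. □

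### 4.3 Libraries Without a Maltsev Polymorphism

**Theorem 5.** *If $\Gamma$ has no Maltsev polymorphism, then $\mathrm{Fix}(\Gamma)$ is coNP-hard and $\mathrm{Str}(\Gamma)$ is $\Sigma_2^p$-hard.*

In all lower bounds, we may use strings over any fixed algebras and any fixed invariant relations. A string over an image of a subalgebra of $\Sigma^k$ is represented by $k$ parallel strings. The preimage of an invariant relation, including equality, is definable from $\Gamma$, equality and singletons by conjunction and existential quantification [9]. Each quantified letter becomes a fresh string of the same length.

We may also use exponentially long periodic strings. For nonempty $Y$, the equation $V=(Y@V)[1:|V|]$ makes $V$ a prefix of $YYY\cdots$.

**Lemma 7.** *Let $M$ be a power of two, let $C(z,w)$ be a Boolean circuit with $0\le z<M$, and put $Z=\{z:\exists w\,C(z,w)\}$. In polynomial time one can compute nonnegative integers $\omega_1,\dots,\omega_r,h$ and $N>h+M+\sum_i\omega_i$ with the following properties.*

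*(a) For $0\le z<M$, the number of subsets of the weights $\omega_i$ with sum $h+z$ equals the number of $w$ satisfying $C(z,w)$. No subset sum lies in $[h-M,h)$.*

*(b) Fix a filler letter and strings $J,Y$ with $|Y|=N|J|>0$. Cut strings into slots of length $|J|$, numbered from 0. Polynomially many equations define strings $X,V$ of equal length such that each slot of $X$ is a copy of $J$ or is filler, and $V$ is a prefix of $YYY\cdots$. For $0\le z<M$, some copy in $V$ of slot $h+z$ of $Y$ faces one of the copies of $J$ exactly when $z\in Z$.*

*Proof.* Encode a NAND gate with inputs $a,b$ and output $c$ by $a+b+2c+d=3$, with a fresh bit $d$. This determines $c$ and $d$. Add an equation setting the circuit's output to 1. Use the equations as base-8 digits to obtain one equivalent equation $\sum_i\alpha_i\xi_i=\beta$ in bits $\xi_i$. Put $h=2M\beta$ and $\omega_i=2M\alpha_i$, adding $2^j$ when $\xi_i$ is bit $j$ of $z$. This gives (a).

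For (b), put $p_i=2^iN+\omega_i$. Each $p_i$ exceeds the sum of its predecessors. Let $X_0=J$. Let $X_i$ consist of two copies of $X_{i-1}$, starting at slots $0$ and $p_i$, with filler between them. In $X=X_r$, the copies of $J$ occupy the subset sums of the $p_i$. Their residues modulo $N$ are exactly the subset sums of the $\omega_i$. □

*Proof of Theorem 5.* Let $R\subseteq F^2$ be the subalgebra generated by $(x,y),(x,x),(y,x)$. It omits $(y,y)$, since an operation producing that pair would be Maltsev.

Apply Lemma 7(b) with $J=y$, filler $x$, and $Y=x^{h+z}\,y\,x^{N-h-z-1}$. Then $R(X,V)$ holds exactly when $z\notin Z$. With $z=0$, this expresses $\forall w\,\neg C(0,w)$. With $z$ an integer variable in $[0,M)$, it expresses $\exists z\,\forall w\,\neg C(z,w)$. □

### 4.4 Libraries Without a Switch Chain

**Theorem 6.** *If $\Gamma$ has no switch chain, then $\mathrm{Fix}(\Gamma)$ is PSPACE-hard.*

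*Proof.* We first put PSPACE computations in a form that Theorem 7 will also use. Take a deterministic machine with $k$-bit configurations, a total transition function, and a unique accepting configuration $acc$ that the transition fixes.

A *digit* is a pair of configurations. Let $n=2k+1$. For $j\in\{2i+1,2i+2\}$, let $G_j$ be the set of digits $(c,c')$ such that $c$ reaches $c'$ in exactly $2^i$ steps. The machine accepts exactly when $p^*=(init,acc)$ belongs to $G_n$.

Define circuits $C_j(p_1,\dots,p_j)$ for $1\le j\le n$. For $j\le2$, the circuit checks that $p_j$ is one transition. For $j\in\{2i+1,2i+2\}$ with $i\ge1$, it checks that $p_{2i-1},p_{2i},p_j$ have the form $(c,c'),(c',c''),(c,c'')$. In both cases, all other arguments must equal $(acc,acc)$. By determinism,
$$\#\{(p_1,\dots,p_{j-1})\in G_1\times\dots\times G_{j-1}:C_j(p_1,\dots,p_{j-1},p)\}=\begin{cases}1&p\in G_j,\\0&p\notin G_j.\end{cases}\tag{5}$$

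Next we define a wildcard relation. Let $F_3$ be the algebra of ternary polymorphisms, with projections $x,y,*$. Identify $F$ with its subalgebra generated by $x,y$. Let $R\subseteq F_3\times F$ be generated by
$$(x,x),\quad(y,y),\quad(*,x),\quad(*,y).$$
Its elements are the pairs $(t(x,y,*,*),t(x,y,x,y))$ for polymorphisms $t$. Thus $R\cap F^2$ consists of the switch pairs. Write $\sim$ for connectivity by switch pairs, extended letterwise to strings. By assumption, $x\not\sim y$.

A *tagged digit* is a pair $d=(p,\tau)$. The tag $\tau$ ranges over an initial segment of the nonnegative integers that contains $n$ and whose size is a power of two. Let $\beta$ be the number of tagged digits.

Introduce strings $J_0,\dots,J_n$ over $F$, with $|J_j|=\beta^{n-j}$. Write $J\langle d\rangle$ for the $d$-th of $\beta$ equal pieces of $J$, and iterate this notation. For each $j\ge1$, impose
$$R(J_j,\ J_0\langle d_1,\dots,d_j\rangle)\tag{6}$$
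whenever the underlying digits satisfy $C_j$ and $d_1,\dots,d_{j-1}$ all have tag $j$.

For each $j$, Lemma 7(b) turns these exponentially many requirements into one atom $R(X,V)$. Take $M=\beta^j$, $J=J_j$, filler $*$, and $Y=J_j^{\,h}\,J_0\,J_j^{\,N-h-M}$. Every comparison other than (6) matches filler against a slot, or $J_j$ against itself. Finally, require $J_n=x$ and $J_{n-1}\langle(p^*,0)\rangle=y$.

In any solution, $J_{j-1}\langle d_j\rangle\sim J_j$ whenever the digit underlying $d_j$ is in $G_j$. To prove this by induction, take the earlier digits supplied by (5) and give them tag $j$. Then
$$J_j\sim J_0\langle d_1,\dots,d_j\rangle\sim J_1\langle d_2,\dots,d_j\rangle\sim\dots\sim J_{j-1}\langle d_j\rangle.$$
If $p^*\in G_n$, this gives $x\sim y$, so there is no solution.

If $p^*\notin G_n$, put $J_n=x$ and define, for $l=n,\dots,1$,
$$J_{l-1}\langle(p,\tau)\rangle=\begin{cases}J_l&\text{if }p\in G_l,\\ \text{a repetition of }J_\tau&\text{if }p\notin G_l\text{ and }l<\tau\le n,\\ \text{a repetition of }y&\text{otherwise.}\end{cases}$$
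Consider a requirement (6). If $p_l\in G_l$ for all $l<j$, then $p_j\in G_j$ by (5), and the addressed piece is $J_j$. Otherwise, the first digit with $p_l\notin G_l$ has tag $j$, and the piece is again $J_j$. So the strings $X,V$ compare only generators of $R$. The two final requirements also hold.

The instance is therefore satisfiable exactly when the machine does not accept. □

### 4.5 Libraries That Simulate Addition

**Theorem 7.** *Suppose some algebra with at least two elements carries an abelian group structure for which $a+b=c$ is invariant. Then $\mathrm{Fix}(\Gamma)$ is PSPACE-hard.*

*Proof.* Use the circuits satisfying (5), and identify digits with the integers in $[0,B)$, where $B=2^{2k}$. Introduce strings $J_j$ over the group, of length $(4B)^{n-j}$. Now $J\langle d\rangle$ denotes one of $4B$ equal pieces.

At each level $j\ge1$, require $J_{j-1}\langle B\rangle=J_j$, and $J_{j-1}\langle d\rangle=0$ for every other $d\notin[2B,3B)$. For $0\le p<B$, require
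$$J_{j-1}\langle2B+p\rangle=\sum_{C_j(p_1,\dots,p_j)}J_0\langle2B+p_1,\dots,2B+p_{j-1},\,B-p_j+p\rangle.\tag{7}$$

We show by induction that, given the lower levels and the other requirements of level $j$, equation (7) is equivalent to
$$J_{j-1}\langle2B+p\rangle=\begin{cases}J_j&p\in G_j,\\0&p\notin G_j.\end{cases}$$
By the lower levels, a summand is zero unless $p_l\in G_l$ for all $l<j$. In that case it equals $J_{j-1}\langle B-p_j+p\rangle$. This index lies in $[1,2B)$, so the summand is $J_j$ if $p_j=p$ and zero otherwise. Now apply (5).

Set $J_n$ to a nonzero element and require $J_{n-1}\langle2B+p^*\rangle=0$. The system is satisfiable exactly when $p^*\notin G_n$.

It remains to write (7) in polynomial size. Use slots of length $|J_j|$, so that $J_0$ has $M=(4B)^j$ slots. The right side of (7) is the sum of the slots $z+p$ over $z\in Z$, where $Z$ is the set of addresses that occur for $p=0$. A small circuit without auxiliary inputs recognizes $Z$. Apply Lemma 7(a) to it.

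Let $V_0$ have $B+N$ slots, with $J_0$ starting at slot $h$ and zeros elsewhere. Let $V_i$ be $\omega_i$ slots shorter than $V_{i-1}$, with slot $s$ equal to the sum of slots $s$ and $s+\omega_i$ of $V_{i-1}$. This is one addition atom on two extractions. By Lemma 7(a), slot $p$ of $V_r$ is the right side of (7). One further equation imposes (7) for all $p$. □

**Corollary 1.** *If $\Gamma$ is not distributive, then $\mathrm{Fix}(\Gamma)$ is PSPACE-hard.*

*Proof.* By Theorem 6, we may assume a switch chain. Let $\alpha,\beta,\gamma$ be congruences with $\gamma\le\alpha$. By Lemma 3(c), each pair in $\alpha\wedge(\beta\vee\gamma)$ is connected by $\alpha\cap(\gamma\circ\beta\circ\gamma)$. This relation is contained in $\gamma\vee(\alpha\wedge\beta)$. So all algebras, including the finitely generated free ones, have modular congruence lattices, and their variety is congruence modular.

In a congruence modular variety, an algebra with a nondistributive congruence lattice has a quotient with a nonzero abelian congruence. Moreover, every abelian algebra carries an abelian group structure for which $a-b+c=d$ is invariant [8]. A nontrivial class of the abelian congruence is an abelian subalgebra. Fixing $b=0$ gives the hypothesis of Theorem 7. □

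### 4.6 Non-Taylor Libraries

**Theorem 8.** *If $\Gamma$ is not Taylor, then $\mathrm{Fix}(\Gamma)$ is NEXPTIME-hard.*

*Proof.* On powers of an algebra whose operations are projections, all relations are invariant. We may therefore use any fixed alphabet and relations, and the standard tableau argument applies (compare [12, 15]).

Write an exponential computation tableau of a nondeterministic machine in one string, row after row, with boundary markers. Legality of all $2\times3$ windows is one fixed relation applied to six extractions. The markers, the initial row and the accepting state are imposed by polynomially many equations. □

This completes the proof of Theorem 1.

### 4.7 Common Library Operations

**Corollary 2.** *The table in Section 1 gives the complexity of $\mathrm{Str}(\Gamma)$ for the six libraries listed there.*

*Proof.*

1. *Case conversion, ROT13 and character classes.* Write $a\equiv b$ for equality up to case. Let $p(a,b,c)$ be $c$ if $a=b$ or $a\equiv b\not\equiv c$, and $a$ otherwise. This is a Pixley operation. It commutes with `tolower`, `toupper` and ROT13. It returns one of its arguments, so it preserves every character class.

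2. *Wildcards on both sides.* The relation holds if $a=b$ or either letter is `?`. It is preserved by the majority operation that returns `?` on three distinct arguments. It is also preserved by "$x$ if $z=w$, else `?`" and "$y$ if $z=w$, else `?`", and these two switches form a chain. There is no Maltsev polymorphism, since it would send $(a,?),(?,?),(?,b)$ to $(a,b)$.

3. *Wildcards on one side.* The relation "$a=b$ or $a$ is `?`" is reflexive and transitive but not symmetric. By Lemma 3(a), there is no switch chain. The majority operation above preserves the relation, and a majority polymorphism puts $\mathrm{CSP}(\Gamma)$ in NL [6].

4. *XOR.* Theorem 7 applies, and linear systems over $\mathbb F_2$ are solvable in polylogarithmic space.

5. *AND.* Bitwise AND is a commutative polymorphism, so the library is Taylor. It expresses Horn clauses. For hardness, take the tableau of a deterministic exponential-time machine, with one string of truth values per symbol. Assert the initial row and the markers, propagate symbols by Horn clauses on shifted extractions, and forbid the rejecting state.

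6. *AND and XOR.* The bytes 0 and 1 form a subalgebra on which all Boolean relations are definable. So the library is not Taylor. □

The restriction to unnegated containment is necessary for Theorem 1. The relations "bit $i$ of $a$ equals bit $j$ of $b$" are preserved by a bitwise Pixley operation. Negated containment can forbid any set of bytes in a string, and so imposes arbitrary relations on up to eight bits. The proof of Theorem 8 then gives NEXPTIME-hardness for a Pixley library.

## 5 Conclusion and Future Work

For bounded strings with binary lengths and unnegated containment, the character-wise library determines whether the exponential cost of byte-blasting can be avoided. Pixley libraries admit a polynomial-time translation to SAT. No other finite library does unless NP = coNP, and non-Taylor libraries provably do not.

Three questions remain.

1. *PSPACE versus EXPTIME.* Both kinds of completeness occur in case 3 of Theorem 1. We have not determined the exact complexity of every library in that case.
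2. *Further operations.* Negated containment, regular constraints and routines that carry state between positions need their own classifications.
3. *Practical encodings.* The constants in our algorithms grow very quickly with the alphabet and library. An implementation of Theorem 4 would have to generate only the views that a given formula needs.
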